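# A Short Soundness Proof for State Encodings into Affine Separation Logic IVLs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translational verifier checks a program by translating it into an intermediate verification language (IVL) and verifying the result. When both sides use separation logic, their state models usually differ, and an IVL proof may split a state in a way that means nothing to the input program. Ling, Dardinier, Arlt, and Müller identified requirements under which the translation is nevertheless sound, chiefly a homomorphic state encoding and *backward satisfiable* basic assertions. Their proof propagates backward satisfiability and several companion properties through the whole assertion language.

We give a simpler proof that needs no such propagation. An assertion and its translation expand into the same union of finite separating conjunctions of atoms. One equation, checked on atoms, then converts IVL proofs into concurrent separation logic proofs. The argument covers inductive predicates, loops, and parallel composition, and uses only three of the five original conditions on encoding relations. We assume explicitly that the IVL is affine and, in the variant for encoding functions, that cores satisfy one inequality. Both assumptions hold for core Viper, and neither can be omitted for general IVLs.

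## 1 Introduction

Verifiers for heap-manipulating programs are often built on an IVL such as Viper [4]. A *front-end* translates the annotated program, and a *back-end* verifies the translation. The front-end is sound if every proof of the translation yields a proof of the input program, for instance in concurrent separation logic (CSL) [3].

### 1.1 Challenge: Splits without Counterparts

The IVL usually has more states than the front-end. If binary permissions are encoded as fractions, an IVL proof can divide a permission into halves, neither of which encodes anything. It may then give away one half and keep the other as a frame. A soundness proof has to replace every such split by one that the front-end can perform.

### 1.2 State of the Art

Dardinier et al. [2] convert IVL proofs into CSL proofs when the two logics share their states. Ling et al. [1] remove this restriction. Theirs is the only proof of the general theorem that we know of. It is outlined in their paper and carried out in Isabelle/HOL, in three stages.

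First, an induction on assertions extends monotonicity, preservation of semantics, and backward satisfiability from basic assertions to all assertions [1, Lemma 1]. Second, these properties let them translate separating conjunctions, and then proofs, back to the front-end, provided the IVL assertions involved are monotone [1, Lemmas 2 and 3]. Third, the development is adapted from encoding functions to encoding relations. This takes a second notion of backward satisfiability and a further semantic invariant, which again has to be established for all assertions [1, §3.5].

### 1.3 This Work

We avoid proving backward satisfiability for composite assertions altogether. Our contributions are these:

1. We prove the soundness theorem for encoding relations [1, §3.5], for affine IVLs (Theorem 1). The induction on assertions rests on distributivity of $*$ over unions and never splits an encoded state. The induction on statements accepts arbitrary IVL assertions. Two of the five conditions on the relation are unnecessary, and so is injectivity of the value translation.
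2. We obtain the theorem for encoding functions [1, §3.4] by reproving a single inclusion, under an additional condition on cores (Theorem 2).
3. Affinity and the core condition are not among the requirements printed in [1], whose formalization fixes Viper as the IVL. We verify both for core Viper, and show that for arbitrary IVLs the printed requirements do not suffice without them (§4).

The proofs of Theorems 1 and 2 use no result of [1] or [2]. They have not been mechanized.

## 2 Overview: Back-Translation, Transfer, and Expansion

**Back-translation.** For a set $F$ of IVL states, let $\beta F$ contain the front-end states that have an encoding *above* some member of $F$. We obtain a CSL proof by applying $\beta$ to the assertions of an IVL proof. Since upward closure is built into $\beta$, we need not track whether those assertions are monotone.

**Transfer.** The map $\beta$ preserves unions, but not separating conjunctions. In the example of §1.1, let $F$ demand half a permission to a location. Both $\beta F$ and $\beta(F*F)$ express ownership of the location, whereas $\beta F*\beta F$ is empty. However, in the conjunctions that we have to convert, one factor is always the translation $\hat\varphi$ of a front-end assertion $\varphi$. It therefore suffices to prove the *transfer equation*

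$$\beta(F*\hat\varphi)=\beta F*\varphi .$$

For a basic assertion, $\subseteq$ is backward satisfiability, and $\supseteq$ holds because encodings can be extended.

**Expansion.** The equation passes to finite separating conjunctions by associativity and to unions by distributivity. Once the local variables are fixed, the assertion language offers nothing else. An existential is a union over witnesses, $b\Rightarrow\varphi$ is $\neg b\cup(b*\varphi)$, and an inductive predicate is the union of its approximations.

## 3 Proving Front-End Translations Sound

We recall the setting of [1] in §3.1–§3.3. The proof is in §3.4, and §3.5 adapts it to encoding functions.

### 3.1 Preliminaries

**IDF algebras.** The front-end (ghost) heaps and the IVL heaps each form an *IDF algebra*, a model of implicit dynamic frames. It has a partial, commutative, associative addition $\oplus$, a *core* $|x|$, and a *stabilization* $x^\circ$. We write $x\succeq y$ if $x=y\oplus r$ for some $r$. We use only the following laws.

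- **(I1)** $x=x\oplus|x|=x^\circ\oplus|x|$, $\;|x|=|x|\oplus|x|$, and $x^{\circ\circ}=x^\circ$.
- **(I2)** If $x\oplus y$ is defined, then $|x\oplus y|=|x|\oplus|y|$ and $(x\oplus y)^\circ=x^\circ\oplus y^\circ$.
- **(I3)** If $x=x\oplus y$, then $|x|\succeq y$.
- **(I4)** If $x=z\oplus y=z\oplus y'$ and $|y|=|y'|$, then $y=y'$.

For sets $P$ and $Q$, let $P*Q$ contain all defined sums $x\oplus y$ with $x\in P$ and $y\in Q$. This operation is associative and commutative, and distributes over arbitrary unions. The full set is $\top$, and ${\uparrow}P=P*\top$ is the upward closure of $P$.

A set $P$ is *monotone* if ${\uparrow}P=P$. In that case $P*Q$ is a monotone subset of $P$. It is *self-framing* if $x\in P\Leftrightarrow x^\circ\in P$. Because $x\succeq x^\circ$, a monotone set is self-framing as soon as it is closed under $^\circ$. By (I2), the monotone self-framing sets are thus closed under $*$.

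A *test* is a monotone set that is closed under cores. From $x=x\oplus|x|$ we get

$$P*T=P\cap T\qquad\text{for every monotone }P\text{ and every test }T.\tag{1}$$

**States.** A state $(s,h)$ consists of a store and a heap. Addition requires equal stores, and all operations act on the heap only. Unions and $*$ can therefore be computed separately on each *slice* $P_s=\{h\mid(s,h)\in P\}$. A set is *independent* of a variable if changing that variable does not affect membership. As in [1], type contexts are suppressed and states are tacitly well-typed.

A boolean expression $b$ is a partial function on states. As assertions, $b$ and $\neg b$ denote the states where it is true and false, respectively. It is *pure* if its result, defined or not, is the same on each state and its core. It is *stable under* $P$ if its result is the same on each state of $P$ and its stabilization.

**IVL semantics.** We write $[P]\,C\,[Q]$ for a derivable IVL triple. The statements below have exactly the following rules. All rules except sequencing also require $P$ to be self-framing.

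| Conclusion | Premises |
|---|---|
| $[P]\ \mathsf{skip}\ [P]$ | |
| $[P]\ \mathsf{havoc}\ x\ [\exists x.P]$ | $x$ is declared |
| $[P]\ \mathsf{inhale}\ A\ [P*A]$ | $\{\Omega\}*A$ is self-framing whenever $\Omega=\Omega^\circ\in P$ |
| $[P]\ \mathsf{exhale}\ A\ [Q]$ | $P\subseteq Q*A$, and $Q$ is self-framing |
| $[P]\ C_1;C_2\ [Q]$ | $[P]\,C_1\,[R]$ and $[R]\,C_2\,[Q]$ |
| $[P]\ \mathsf{if}\ B\ C_1\ C_2\ [Q_1\cup Q_2]$ | $B$ is defined on $P$, $[P*B]\,C_1\,[Q_1]$, and $[P*\neg B]\,C_2\,[Q_2]$ |

The set $\exists x.P$ contains $P$ and is independent of $x$. The IVL may have further statements. A statement $C$ *verifies* if $[\top]\,C\,[Q]$ for some $Q$.

### 3.2 Framework Parameters

**The input language.** The parameters include boolean expressions $b$, input assertions $\pi$, and primitive statements $c_p$. They generate

$$\begin{aligned}\varphi&::=\pi\mid b\mid\varphi*\varphi\mid\varphi\vee\varphi\mid b\Rightarrow\varphi\mid\exists x{:}t.\,\varphi\mid X\mid\mu X.\varphi\\ c&::=\mathsf{skip}\mid c_p\mid c;c\mid\mathsf{if}\ b\ c\ c\mid\mathsf{while}\ b\ \mathsf{inv}\ \varphi\ c\mid\{\varphi\}c\{\varphi\}\parallel\{\varphi\}c\{\varphi\}.\end{aligned}$$

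We identify an assertion with the set of states satisfying it. The connectives have their standard meaning in both languages. In particular, $b\Rightarrow\varphi$ is $\neg b\cup(b\cap\varphi)$, and $\mu$ is the least fixed point. Since $X$ occurs only positively, this fixed point is the eventual value of the transfinite iteration that starts from $\emptyset$ and takes unions at limits [5].

We write $\mathrm{wr}$ and $\mathrm{fv}$ for written and free variables. Expressions and input assertions are required to depend on their free variables only, and by induction the same holds for all assertions. For $\mu X.\varphi$, the free variables are the least set $W$ such that $\mathrm{fv}(\varphi)=W$ when $X$ is given the free variables $W$. Every iterate is then independent of the variables outside $W$.

An assertion is *well-formed* if it has no free $X$ and its input assertions satisfy a given well-formedness predicate. A statement is *well-formed* if:

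- its primitive statements satisfy a given well-formedness predicate;
- its annotations are well-formed and self-framing;
- each loop guard is stable under the loop invariant;
- no parallel branch writes a variable that is free in the other branch or in that branch's annotations.

**The front-end logic.** We write $\vdash\{p\}\,c\,\{q\}$ for derivability in CSL. Besides the given rules for primitive statements, the rules are as follows.

| Rule | Conclusion | Premises |
|---|---|---|
| Skip | $\{p\}\,\mathsf{skip}\,\{p\}$ | $p$ self-framing |
| Seq | $\{p\}\,c_1;c_2\,\{q\}$ | $\{p\}c_1\{r\}$; $\{r\}c_2\{q\}$ |
| If | $\{p\}\,\mathsf{if}\ b\ c_1\ c_2\,\{q_1\cup q_2\}$ | $b$ defined on $p$; $\{p\cap b\}c_1\{q_1\}$; $\{p\cap\neg b\}c_2\{q_2\}$ |
| While | $\{p\}\,\mathsf{while}\ b\ \mathsf{inv}\ I\ c\,\{p\cap\neg b\}$ | $b$ defined on and stable under $p$; $\{p\cap b\}c\{p\}$ |
| Par | $\{p_1*p_2\}\,c_1\parallel c_2\,\{q_1*q_2\}$ | $\{p_i\}c_i\{q_i\}$; for $i\ne j$, $\mathrm{wr}(c_i)\cap\mathrm{fv}(c_j)=\emptyset$ and $p_j,q_j$ independent of $\mathrm{wr}(c_i)$ |
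| Frame | $\{p*r\}\,c\,\{q*r\}$ | $\{p\}c\{q\}$; $r$ self-framing and independent of $\mathrm{wr}(c)$ |
| Conseq | $\{p'\}\,c\,\{q'\}$ | $\{p\}c\{q\}$; $p'\subseteq p$; $q\subseteq q'$; $p',q'$ self-framing |

The independence premise of Par is printed in [1] with equal indices. We use the standard form, which is the one that well-formedness provides.

**The translation.** A hat denotes translation. It is given for types, values, expressions, input assertions, and primitive statements, and acts pointwise on stores. It commutes with all assertion connectives, except that $\exists x{:}t.\,\varphi$ becomes

$$\exists x{:}\hat t.\ \mathrm{guard}(t,x)*\hat\varphi$$

for a given IVL expression $\mathrm{guard}(t,x)$. It also commutes with skip, sequencing, and conditionals. The two remaining constructs use the patterns

$$\begin{aligned}\mathrm{use}(P,c,Q)&=\mathsf{exhale}\ P;\ \mathsf{havoc}\ \mathrm{wr}(c);\ \mathsf{inhale}\ Q,\\ \mathrm{check}(P,c,Q)&=\mathsf{inhale}\ P;\ \hat c;\ \mathsf{exhale}\ Q.\end{aligned}$$

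- For $c=\mathsf{while}\ b\ \mathsf{inv}\ I\ c_0$, let $J=\hat I*(\hat b\vee\neg\hat b)$. Then $\hat c=\mathrm{use}(J,c,\hat I*\neg\hat b)$, and $\mathrm{check}(\hat I*\hat b,c_0,J)$ is an *auxiliary statement* of $c$.
- For $c=\{\varphi_1\}c_1\{\psi_1\}\parallel\{\varphi_2\}c_2\{\psi_2\}$, we have $\hat c=\mathrm{use}(\hat\varphi_1*\hat\varphi_2,c,\hat\psi_1*\hat\psi_2)$. Both statements $\mathrm{check}(\hat\varphi_i,c_i,\hat\psi_i)$ are auxiliary.

Every statement also inherits the auxiliary statements of its parts.

Finally, the *encoding* is a relation $h\sim H$ between front-end and IVL heaps. It relates the states $(s,h)$ and $(\hat s,H)$ when $h\sim H$. We put $\mathrm{btr}(P)=\{\omega\mid\omega\sim\Omega\text{ for some }\Omega\in P\}$.

### 3.3 Requirements on the Framework Parameters

The next three requirements are a subset of those of [1, §3.5 and Appendix A].

**Requirement 1 (Encoding).**

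- **(E1)** Every $h$ has some $H$ with $h\sim H$.
- **(E2)** If $h\sim H$ and $h\oplus g$ is defined, there is $G$ with $g\sim G$ and $h\oplus g\sim H\oplus G$.
- **(E3)** If $h\sim H$, then $h^\circ\sim H^\circ$.

Ling et al. also require that encodings of sums can be split, and that encodings of $h^\circ$ can be lifted to $h$. We need neither.

**Requirement 2 (Translation).**

- **(T1)** Each $b$ is pure. If $\omega\sim\Omega$, then $b(\omega)$ and $\hat b(\Omega)$ are equal or both undefined.
- **(T2)** For well-formed $\pi$, the assertion $\hat\pi$ is monotone and has no free $X$. If $\omega\sim\Omega$, then $\omega\in\pi\Leftrightarrow\Omega\in\hat\pi$.
- **(T3)** If $v$ has type $t$, then $\hat v$ has type $\hat t$. For $x$ of type $\hat t$, $\mathrm{guard}(t,x)$ is true exactly when $x$ holds such a value $\hat v$.
- **(T4)** If $[P]\,\hat c_p\,[Q]$ with $P$ and $Q$ monotone, then $\vdash\{\mathrm{btr}(P)\}\,c_p\,\{\mathrm{btr}(Q)\}$.

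**Requirement 3 (Generalized backward satisfiability).** Let $\pi$ be well-formed, $\omega\sim\Omega_F\oplus\Omega_\pi$, and $\Omega_\pi\in\hat\pi$. Then $\omega=\omega_F\oplus\omega_\pi$, where $\omega_\pi\in\pi$ and $\omega_F\sim\Omega'\succeq\Omega_F$ for some $\Omega'$.

We also spell out what we need from the IVL.

**Definition 1 (Affine IVL).** The IVL is *affine* if:

- **(A1)** each $\hat b$ is pure, and keeps a defined value when the state grows;
- **(A2)** $[P]\,\hat c_p\,[Q]$ implies $[{\uparrow}P]\,\hat c_p\,[{\uparrow}Q]$.

Condition (A1) is implicit in [1], which treats $\hat b$ as pure and whose Lemma 1 asserts that it is monotone. Condition (A2) makes (T4) applicable in the middle of a derivation, where assertions need not be monotone.

### 3.4 Soundness

Throughout this subsection, the IVL is affine and Requirements 1–3 hold.

**Definition 2 (Back-translation).** For a set $F$ of IVL states,

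$$\beta F=\mathrm{btr}({\uparrow}F)=\{\omega\mid\omega\sim\Omega\succeq\Omega'\text{ for some }\Omega\text{ and some }\Omega'\in F\}.$$

The same formula defines $\beta$ on sets of heaps, and $(\beta F)_s=\beta(F_{\hat s})$.

By definition, $\beta$ preserves unions and inclusions. By the formula for slices, it preserves independence of a variable. Each part of Requirement 1 contributes one more property: (E1) gives $\beta\top=\top$, (E2) makes every $\beta F$ monotone, and (E3) makes $\beta F$ self-framing whenever $F$ is.

We now say what it means for two assertions to have the same expansion.

**Definition 3 (Atoms and matching).** A *literal* $\ell$ is a well-formed input assertion or has the form $b$ or $\neg b$, where $\neg b$ translates to $\neg\hat b$. An *atom* is a pair of sets of heaps $(\ell_s,\hat\ell_{\hat s})$, for any literal $\ell$ and front-end store $s$.

A set $p$ of front-end states *matches* a set $P$ of IVL states, written $p\approx P$, if for every front-end store $s$ we can write

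$$p_s=\bigcup_i\ a_{i1}*\dots*a_{in_i}\qquad\text{and}\qquad P_{\hat s}=\bigcup_i\ A_{i1}*\dots*A_{in_i}$$

with atoms $(a_{ij},A_{ij})$ and $1\le n_i<\infty$. The index set is arbitrary, and the atoms may come from any stores.

Let $(a,A)$ be an atom. By (T1), (T2), and (A1), the set $A$ is monotone, and $h\in a\Leftrightarrow H\in A$ whenever $h\sim H$. With (E1) this gives $a=\beta A$, so $a$ is monotone too. Hence both slices in Definition 3 are monotone. If the literal is boolean, then $a$ and $A$ are tests, by purity.

Matching is preserved by arbitrary unions and, by distributivity, by $*$. This is enough to handle all connectives.

**Lemma 1 (Common expansion).** *Every well-formed assertion satisfies $\varphi\approx\hat\varphi$.*

*Proof.* We use induction on $\varphi$, allowing a free $X$ to be interpreted by any two matching sets. The cases $\pi$, $b$, $X$, $*$, and $\vee$ are immediate.

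For $b\Rightarrow\varphi$, equation (1) shows that the slices in question are those of $\neg b\cup(b*\varphi)$ and $\neg\hat b\cup(\hat b*\hat\varphi)$. These sets match.

For $\exists x{:}t.\,\varphi$, the slice of the guard is full when the IVL witness is some $\hat v$ with $v:t$, and empty otherwise, by (T3). By (1), the two slices are therefore

$$\bigcup_{v:t}\varphi_{s[x\mapsto v]}\qquad\text{and}\qquad\bigcup_{v:t}\hat\varphi_{\hat s[x\mapsto\hat v]}.$$

The induction hypothesis at the stores $s[x\mapsto v]$ expands them as required.

For $\mu X.\varphi$, run the two fixed-point iterations side by side. The iterates match at successor stages by the induction hypothesis, and at zero and limit stages by closure under unions. At a sufficiently large stage, both have reached their fixed points. ∎

The next lemma is the transfer equation. It contains our only use of Requirement 3.

**Lemma 2 (Transfer).** *If $p\approx P$ and $F$ is self-framing, then $\beta(F*P)=\beta F*p$. In particular, $\beta P=\beta(\top*P)=p$.*

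*Proof.* We work on one slice. Since $\beta$ and $*$ preserve unions, it suffices to show

$$\beta(F*A_1*\dots*A_n)=\beta F*a_1*\dots*a_n\tag{2}$$

for atoms $(a_i,A_i)$ and a self-framing set $F$ of IVL heaps. We prove $\beta(F*A)=\beta F*a$ for one atom and *arbitrary* $F$. Applying this $n$ times gives (2).

($\supseteq$) Let $h\oplus g$ be defined, with $h\sim H\in{\uparrow}F$ and $g\in a$. By (E2), there is $G$ with $g\sim G$ and $h\oplus g\sim H\oplus G$. Then $G\in A$, so $H\oplus G\in{\uparrow}(F*A)$.

($\subseteq$) Let $h\in\beta(F*A)$, so that $h\sim H\oplus G$ with $H\in{\uparrow}F$ and $G\in A$. If the atom comes from an input assertion, Requirement 3 at the atom's store gives $h\in\beta F*a$. Otherwise $a$ is a test. As $H\oplus G$ lies in both ${\uparrow}F$ and $A$, we have $h\in\beta F\cap a=\beta F*a$. ∎

We turn to statements. Say that an IVL statement $C$ *justifies* $c$ if $[F]\,C\,[F']$ implies $\vdash\{\beta F\}\,c\,\{\beta F'\}$ for all $F$ and $F'$. With Lemma 2, the two translation patterns can be treated as in [2], where the state models coincide.

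**Lemma 3 (Translation patterns).** *Let $p\approx P$ and $q\approx Q$, with $p$ and $q$ self-framing.*

1. *If $\hat c$ justifies $c$ and $\mathrm{check}(P,c,Q)$ verifies, then $\vdash\{p\}\,c\,\{q\}$.*
2. *If $\vdash\{p\}\,c\,\{q\}$, then $\mathrm{use}(P,c,Q)$ justifies $c$.*

*Proof.* (1) Inverting the derivation gives $[\top*P]\,\hat c\,[R]$ and $R\subseteq R'*Q$ for some $R$ and some self-framing $R'$. By Lemma 2, we get $\vdash\{p\}\,c\,\{\beta R\}$ and $\beta R\subseteq\beta R'*q\subseteq q$. Apply Conseq.

(2) Take a derivation of $[F]\,\mathrm{use}(P,c,Q)\,[F']$, and let $R$ be the precondition of its inhale. Then $F$ and $R$ are self-framing, $R$ is independent of $\mathrm{wr}(c)$, and $F'=R*Q$. Since havoc only enlarges assertions, $F\subseteq R*P$. Lemma 2 yields

$$\beta F\subseteq p*\beta R\qquad\text{and}\qquad\beta F'=q*\beta R.$$

The sets $\beta R$, $\beta F$, and $q*\beta R$ are self-framing, and $\beta R$ is independent of $\mathrm{wr}(c)$. Apply Frame with $\beta R$, and then Conseq. ∎

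**Theorem 1 (Soundness).** *Assume an affine IVL and Requirements 1–3. Let $c$, $\varphi$, and $\psi$ be well-formed. If $[\hat\varphi]\,\hat c\,[\hat\psi]$ and all auxiliary statements of $c$ verify, then $\vdash\{\varphi\}\,c\,\{\psi\}$.*

*Proof.* Lemmas 1 and 2 give $\beta\hat\varphi=\varphi$ and $\beta\hat\psi=\psi$. So it suffices to show that $\hat c$ justifies $c$, which we do by induction on $c$.

*Skip and sequencing.* Apply Skip and Seq.

*Primitive statements.* Apply (A2) and then (T4).

*Conditionals.* The IVL precondition $F$ is self-framing, and $\hat b$ is defined on it. By (A1) and (T1), $b$ is defined on $\beta F$. Lemma 2 and (1) give $\beta(F*\hat b)=\beta F\cap b$ and $\beta(F*\neg\hat b)=\beta F\cap\neg b$. As $\beta$ preserves unions, the induction hypotheses and If yield the claim.

*Loops.* Let $j=I*(b\cup\neg b)$, which by (1) is the part of $I$ where $b$ is defined. By Lemma 1 and (1),

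$$j\approx J,\qquad j\cap b=I*b\approx\hat I*\hat b,\qquad j\cap\neg b=I*\neg b\approx\hat I*\neg\hat b.$$

The three front-end sets are monotone. They are closed under $^\circ$ because $I$ is and $b$ is stable under $I$, so they are self-framing. The induction hypothesis and Lemma 3(1) give $\vdash\{j\cap b\}\,c_0\,\{j\}$. While gives $\vdash\{j\}\,c\,\{j\cap\neg b\}$, and Lemma 3(2) concludes.

*Parallel composition.* The induction hypotheses and Lemmas 1 and 3(1) give $\vdash\{\varphi_i\}\,c_i\,\{\psi_i\}$. Well-formedness supplies the side conditions of Par, so $\vdash\{\varphi_1*\varphi_2\}\,c\,\{\psi_1*\psi_2\}$. Both conjunctions are self-framing and match their translations. Lemma 3(2) concludes. ∎

### 3.5 Adaptation to State Encoding Functions

Now let $\sim$ be the graph of a function $e$, and write $e(s,h)=(\hat s,e(h))$. Requirement 1 then says that $e$ preserves defined sums and commutes with $^\circ$. In this case Requirement 3 can be replaced as follows.

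**Requirement 3′.**

- **(F1)** The value translation is injective, and $e(h)\succeq e(g)$ implies $h\succeq g$.
- **(F2)** If $\pi$ is well-formed and $e(\omega_0)\succeq\Omega\in\hat\pi$, then $\Omega\oplus|e(\omega_0)|\succeq e(\omega)$ for some $\omega\in\pi$.
- **(F3)** $e(|h|)\succeq|e(h)|^\circ$ for all $h$.

Injectivity is required in [1], and the rest of (F1) follows at once from the subtraction requirement there. Condition (F2) is their backward satisfiability. Condition (F3) is the additional core condition. It holds whenever $e$ preserves cores, and for every encoding into Viper (§4.1).

**Theorem 2 (Soundness for functions).** *For an encoding function, Theorem 1 remains true with Requirement 3′ in place of Requirement 3.*

*Proof.* Only the inclusion $\subseteq$ of (2) needs a new proof. Since cores are idempotent, $x\succeq|y|$ implies $x=x\oplus|y|$. We say that $x$ *absorbs* $|y|$. We first show:

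$$\text{if }e(h)\succeq S\oplus e(g)\text{ and }S=S^\circ,\text{ then }h=h'\oplus g\text{ for some }h'\text{ with }e(h')\succeq S.\tag{3}$$

Write $e(h)=Y\oplus e(g)$ with $Y\succeq S$, and let $K=|e(h)|$. By (F1), $h=h'\oplus g$ for some $h'$. Adding $|h|$ to $h'$, we may assume $h'=h'\oplus|h|$. Now

$$e(h)=e(g)\oplus(Y\oplus K)=e(g)\oplus(e(h')\oplus K).$$

By (I3), $|K|\succeq K$, so $|K|$ absorbs $|Y|$ and $|e(h')|$. Both parenthesized sums thus have core $|K|$, and they are equal by (I4). With (F3), we obtain (3):

$$e(h')=e(h')\oplus e(|h|)\succeq e(h')^\circ\oplus K^\circ=Y^\circ\oplus K^\circ\succeq S.$$

For (2), let $e(h)\succeq H\oplus G_1\oplus\dots\oplus G_n$ with $H\in F$ and $G_i\in A_i$, and again let $K=|e(h)|$. For each $i$ there is $g_i\in a_i$ with $G_i\oplus K\succeq e(g_i)$. For an input assertion this is (F2), where injectivity forces the witness to have the atom's store. For a boolean literal, $e(h)\in A_i$ gives $|h|\in a_i$, and $K\succeq e(|h|)$ by (I3), so we take $g_i=|h|$. Since $e(h)$ absorbs any number of copies of $K$,

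$$e(h)\succeq H\oplus e(g_1)\oplus\dots\oplus e(g_n)\succeq H^\circ\oplus e(g_1^\circ)\oplus\dots\oplus e(g_n^\circ).$$

Every partial sum on the right is fixed by $^\circ$. Applying (3) $n$ times gives $h=h'\oplus g_1^\circ\oplus\dots\oplus g_n^\circ$ with $e(h')\succeq H^\circ$. As $F$ is self-framing, $h'\in\beta F$. Finally, $h\succeq g_i$ by (F1), so $h$ absorbs each $|g_i|$. Adding these cores gives $h=h'\oplus g_1\oplus\dots\oplus g_n$. ∎

## 4 Applicability of the Assumptions

Affinity and (F3) are our only hypotheses beyond the requirements printed in [1]. This section shows that they cost nothing in core Viper and that they cannot be dropped in general. It is not needed for Theorems 1 and 2.

### 4.1 Viper

A Viper heap consists of a partial map of field values and a map of permissions in $[0,1]$ [1, §4.1]. The core erases all permissions, and stabilization erases the values without permission. So $|H|^\circ$ is always the empty heap, and (F3) holds for every $e$.

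By *core Viper* we mean the statements of §3.1 together with variable and field assignments, with expressions that read only variables and field values. Such expressions satisfy (A1), since cores retain field values and addition only extends them. An assignment rule requires a self-framing precondition on which its expressions are defined and, for a field, full permission is held. Its postcondition is the image of the precondition under the update $u$.

For (A2), apply ${\uparrow}$ to every assertion of a derivation. This preserves inclusions, self-framing, definedness of expressions, and full permission. It also commutes with unions, with $\exists x$, and with $(\cdot)*A$. Two points remain.

- *The premise of inhale.* Let $\Omega=\Omega^\circ=\Omega_0\oplus R$ with $\Omega_0\in P$. Then $\{\Omega\}*A=Z*\{R^\circ\}$ for the self-framing set $Z=\{\Omega_0^\circ\}*A$. This product is closed under $^\circ$. Conversely, if $y^\circ=z\oplus R^\circ$ with $z\in Z$, then $y=(z\oplus|y|)\oplus R^\circ$. Here $z\oplus|y|\in Z$, because its stabilization is $z^\circ$.
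- *Assignments.* We need $u({\uparrow}P)={\uparrow}u(P)$. A variable assignment leaves the heap alone and assigns the same value in any larger state. For a field assignment, a summand $R$ compatible with $\Omega\in P$ or with $u(\Omega)$ has no permission to the location. We may erase that location's value from $R$ without changing the sum. Then $u(\Omega\oplus R)=u(\Omega)\oplus R$, with one side defined exactly when the other is.

### 4.2 Unsoundness without the Assumptions

Consider a front-end with one cell and no variables. Its heaps are $0$ and $1$, where $0$ is neutral and $1\oplus1$ is undefined. All cores are $0$, and $^\circ$ is the identity. It has the expression $\mathsf{true}$ and the input assertion $\mathsf{own}=\{1\}$, which translates to $\{1\}$.

The primitive statement $\mathsf{free}$ steps from $1$ to $0$, fails on $0$, and has the axiom $\{\mathsf{own}\}\,\mathsf{free}\,\{\top\}$. Since CSL is sound [6; 1, Appendix A], a program that frees twice has no proof from $\mathsf{own}$. We translate $\mathsf{free}$ to a new IVL statement $\mathsf{drop}$.

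**Without (A2).** Take the identity encoding, and give $\mathsf{drop}$ just the triples $[\{1\}]\,\mathsf{drop}\,[\{0\}]$ and $[\{0\}]\,\mathsf{drop}\,[\top]$. As $\{0\}$ is not monotone, (T4) holds vacuously. Yet $[\{1\}]\,\mathsf{drop};\mathsf{drop}\,[\top]$ is derivable.

**Without (F3).** Add an IVL heap $k$ with $k\oplus k=k$ and $k\oplus1=1$. In the IVL, let $|k|=|1|=k$ and keep $^\circ$ as the identity. Let $e$ be the inclusion, and let $[P]\,\mathsf{drop}\,[\top]$ hold for all $P\subseteq\{k,1\}$.

This IVL is affine, and Requirements 1 and 2, (F1), and (F2) hold. So does the subtraction requirement as printed in [1]: if $e(h)=Y\oplus e(g)$, then $h=h'\oplus g$ with $Y\succeq e(h')$. Indeed, take $h'=h$ if $g=0$, and $h'=0$ otherwise. Now consider

$$\big(\{\mathsf{own}\}\,\mathsf{free}\,\{\mathsf{true}\}\parallel\{\mathsf{true}\}\,\mathsf{skip}\,\{\mathsf{true}\}\big);\ \mathsf{free}.$$

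Both auxiliary statements verify. Because $1=k\oplus1$, the main statement can exhale $\mathsf{own}$ from $\{1\}$ and retain the frame $\{k,1\}$, from which the final $\mathsf{drop}$ succeeds.

These examples concern the printed requirements for an arbitrary IVL. They do not affect the formalization of [1], which is for Viper.

## 5 Related Work

The framework, both soundness statements, and backward satisfiability are due to Ling et al. [1]. Our Lemma 2 plays the role of their Lemma 2, and the upward closure in $\beta$ is suggested by the conclusion of their generalized backward satisfiability. The difference lies in how the transfer equation is reached: we reduce it to atoms, whereas they first lift their requirements to composite assertions. Our comparison is with the proof described in their paper, and we have not examined the Isabelle sources. The induction on statements and the two patterns of Lemma 3 follow Dardinier et al. [2].

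The ingredients of the expansion are familiar. Inductive predicates are commonly analyzed through their unfoldings, for example by Iosif et al. [7]. Distributivity of $*$ over unions is basic to quantale models of separation logic [8]. Gospodinov et al. [9] use a decomposition into infinite disjunctions to simplify the soundness proof of a frame rule. We apply such a decomposition to two state models at once.

Farka et al. [10] study invertible morphisms of partial commutative monoids, which allow specifications to be framed through a morphism. Dinsdale-Young et al. [11] and Abate et al. [12] carry local reasoning from a program to its implementation or compiled form. That is the opposite direction from the one a translational verifier needs.

## 6 Conclusion and Future Work

For affine IVLs, soundness of a state encoding under the requirements of §3.3 reduces to one equation about atoms, because the built-in connectives produce only unions of finite separating conjunctions. With the core condition (F3), the same reduction handles the requirements for encoding functions.

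A natural next step is to mechanize the argument. It would also be useful to know which magic wands have a common expansion, since Lemma 2 would apply to them without a separate proof of backward satisfiability.
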